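# How Much Do Counterfactual Experiences Save? Sharp Bounds for Reward Machines under Stationary Exploration

Claude

*Autonomous unpublished manuscript*

## Summary

An agent that knows its reward machine (RM) can replay each transition from all $k$ states of that machine. Subramanian et al. (2026) quantify the benefit for their CROM algorithm by dividing the covering time of a cross-product baseline by $k$. We ask what the factor really is when the agents explore with a fixed stationary policy.

It can be constant, quadratic in $k$, or exponential in the size of the game, and we identify the quantities that bound it. Once sampling noise matters, counterfactual replay can even slow learning down.

## Contribution(s)

1. An upper bound on the reduction in covering time, for every RM. Consider deterministic games with at most $D$ state–action pairs, in which exploration ignores the RM and visits every state–RM state–action triple. There the largest reduction is $\Theta(k^2+k\log D)$. For every $k$, some such games give only a constant reduction.
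   **Context:** Subramanian et al. (2026) use the factor $k$.

2. A cover-time inequality for all finite irreducible Markov chains.
   **Context:** Up to constants, its two extreme cases are the edge versions of the bounds of Matthews (1988) and Aleliunas et al. (1979).

3. The exact limiting ratio of sample complexities with and without replay, for learning rates $n^{-\omega}$ with $1/2<\omega<1$. We assume exploration as in item 1, unique greedy actions and non-zero noise. The ratio has infimum $k^{1-1/\omega}<1$ and no upper bound.
   **Context:** The earlier comparison is between two finite-time bounds, rather than between the errors themselves.

## Abstract

We compare the time $L$ needed to visit every recurrent state–RM state–action triple with the time $L_{\rm cf}$ needed to update them all counterfactually. In a deterministic game under stationary exploration that ignores the RM, we prove $L=O((k+\log D)L_{\rm cf}/\rho)$. Here $\rho$ is the smallest positive conditional probability of an RM state given a state–action pair. The bound is tight for permutation machines. If exploration may depend on the RM state, $L_{\rm cf}$ is replaced by $L_{\rm cf}^{3/2}$, and this exponent is optimal. In noisy games, under full coverage, RM-independent exploration and a regularity condition, we compute the asymptotic speed-up of tabular counterfactual Q-learning. With learning rates $n^{-\omega}$ and $1/2<\omega<1$, its worst-case slowdown relative to the baseline is exactly $k^{1/\omega-1}$.

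## 1 Introduction

Counterfactual experiences are one of the main reasons to give a learner its reward function as an automaton (Toro Icarte et al., 2018; 2022). Subramanian et al. (2026) bring them to general-sum stochastic games. They bound the learning time of a cross-product baseline in terms of a covering time $L$, and obtain their bounds for CROM by substituting $L/k$.

The substitution is tempting because CROM makes $k$ updates per step. However, a covering time is not determined by the number of updates. It depends on bottlenecks, which replay removes when they lie in the RM and leaves in place when they lie in the environment. The $k$ updates also share one sample, so their errors are correlated.

This paper measures both effects under stationary exploration. The main difficulty is the upper bound on $L$. The cross-product chain is usually non-reversible, and we must control it through the covering time of an otherwise arbitrary environment.

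## 2 Background

A finite stochastic game has states $s\in S$, joint actions $\mathbf a$, transition probabilities $p(s'\mid s,\mathbf a)$ and a discount $\gamma<1$. Let $p_{\min}$ be the smallest positive transition probability. The game is *deterministic* if $p_{\min}=1$.

Fix an agent $j$. Its RM has state set $U$, with $|U|=k$. Each environment state carries an event $\mathrm{lab}(s)$. On entering $s'$, the RM moves from $u$ to $u'=\delta(u,\mathrm{lab}(s'))$ and pays $\sigma(u,u')$. An event is *idle* if it fixes every RM state. In a *permutation machine*, every event that labels a state permutes $U$.

We view a finite irreducible Markov chain as a walk on a directed multigraph with edge set $X$. Write $\mu(z)$ and $\mu(x)$ for the stationary frequencies of a state and an edge. For a non-empty set $F$ of states, an *excursion* runs from a state of $F$ to the next visit to $F$. The *excursion measure* is
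$$\mathbf n=\sum_{z\in F}\mu(z)P_z,$$
where $P_z$ is the law of the excursion from $z$. It gives the long-run number of excursions of each type per step.

We use three standard facts (Aldous & Fill, 2002; Lyons & Peres, 2016).

- **(F1)** If $N_x$ counts the traversals of $x$ in an excursion, then $\mathbf n[N_x]=\mu(x)$. The restriction of $\mu$ to $F$ is invariant for the chain watched on $F$.
- **(F2)** The commute time $\kappa(y,z)$ is a metric. For $y\ne z$, the walk from $y$ reaches $z$ before returning with probability $1/(\mu(y)\kappa(y,z))$.
- **(F3)** In a connected network on $F$ with conductances $c$, the effective resistance satisfies $1/R(y,z)=\min\sum_{\{v,w\}}c(v,w)(h(v)-h(w))^2$, over $h$ with $h(y)=1$ and $h(z)=0$. Foster's theorem gives $\sum_{\{v,w\}}c(v,w)R(v,w)=|F|-1$.

Constants are absolute unless stated otherwise.

## 3 Related Work

Toro Icarte et al. (2022) prove that tabular counterfactual Q-learning converges, and demonstrate its speed experimentally. Bourel et al. (2023) give regret bounds for model-based algorithms that exploit a known RM.

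Covering times enter the analysis of Q-learning in Even-Dar & Mansour (2003). Li et al. (2022) give sharper bounds, including one whose leading term depends on the smallest visit frequency. For permutation machines, replay can multiply that frequency by exactly $k$ (Proposition 1). Our results show that neither covering times nor actual errors need follow it.

Ding et al. (2012) determine the cover time of a reversible chain up to constants. Boczkowski et al. (2018) treat Eulerian digraphs in terms of their numbers of vertices and edges. To our knowledge, no earlier result bounds the covering time of an automaton's product with an arbitrary chain by that of the chain as we do.

Several ingredients of our proofs come from earlier work:

- spanning trees weighted by commute times (Aleliunas et al., 1979; Coppersmith et al., 1996);
- chaining of local times (Kahn et al., 2000; Barlow et al., 2011);
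- comparison with the symmetrised chain (Gaudillière & Landim, 2014);
- square-root estimates for short walks (Barnes & Feige, 1996);
- asymptotic covariances of Q-learning (Devraj & Meyn, 2017).

The cut estimate in Lemma 1 is what lets us apply the first three to a set of only $k$ states.

## 4 Covering Times for Stochastic Games with RMs

Throughout, joint actions are drawn from a fixed policy $\pi(\mathbf a\mid s,u)$. When agent $j$'s RM state determines those of the others, as Subramanian et al. assume, this includes every stationary profile in which each agent consults its own RM.

The pairs $(s_t,u_t)$ form a Markov chain. We fix a recurrent class and consider only what occurs in it.

**Definition 1.** The *covering time* $L$ is the least number of steps in which, from every initial $(s,u)$, all triples $(s,u,\mathbf a)$ occur with probability at least $1/2$. The *counterfactual covering time* $L_{\rm cf}$ is defined in the same way for the pairs $(s,\mathbf a)$. The number of these pairs is $D$.

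**Definition 2.** Let $\mu(s,u,\mathbf a)$ and $d(s,\mathbf a)$ be the stationary frequencies, and let $d_{\max}=\max d$. Set
$$\rho=\min_{\mu(s,u,\mathbf a)>0}\frac{\mu(s,u,\mathbf a)}{d(s,\mathbf a)}.$$

## 5 Q-learning with and without Counterfactual Experiences

We study the tabular update analysed by Subramanian et al. After observing $s'$ and the other agents' next actions $\mathbf a'^{-j}$, the learner moves $Q(s,u,\mathbf a)$ towards
$$\sigma(u,u')+\gamma\max_b Q\big(s',u',(b,\mathbf a'^{-j})\big),\qquad u'=\delta(u,\mathrm{lab}(s')).\tag{1}$$
The baseline does this for the true RM state, and CROM does it for every $u\in U$. Thus $L$ and $L_{\rm cf}$ are the times the two algorithms need to update every recurrent entry. The $n$th update of an entry uses the rate $n^{-\omega}$, where $\omega\in(1/2,1)$.

When $\pi$ ignores $u$, the expectation of (1) is the same $\gamma$-contraction for both algorithms. Call its fixed point $Q^\circ$. We do not claim that $Q^\circ$ is a Nash Q-function in general.

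Let $\Gamma$ be the block-diagonal matrix whose $(s,\mathbf a)$ block is the covariance of the $k$ targets (1) at $Q=Q^\circ$. Write $\operatorname{diag}\Gamma$ for its diagonal part.

Fix $\beta\in(0,1)$. Let $T(\epsilon)$ be the least time such that the baseline has $P(\|Q_t-Q^\circ\|_\infty\le\epsilon)\ge1-\beta$ for every $t\ge T(\epsilon)$. Define $T_{\rm cf}(\epsilon)$ likewise for CROM.

## 6 Theoretical Results

Each assumption is used only where it is named.

**Assumption A.** The policy $\pi$ does not depend on $u$.

**Assumption B.** Every triple $(s,u,\mathbf a)$ of the game occurs in the recurrent class.

**Assumption C.** At $Q=Q^\circ$, every maximum in (1) has a unique maximiser, and $\Gamma\ne0$.

Uniform exploration satisfies A. Assumption B is the coverage requirement of Subramanian et al. for stationary behaviour. It restricts the machine considerably.

**Proposition 1.** *Under B, the RM is a permutation machine. Under A, every permutation machine has $\rho\ge1/k$. Under A and B together, $\mu(s,u,\mathbf a)=d(s,\mathbf a)/k$.*

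Our main tool concerns arbitrary Markov chains.

**Theorem 1.** *Let $F$ be a non-empty set of states of a finite irreducible chain, and let $\theta=\min_{x\in X}\mathbf n(N_x\ge1)$. From every initial state, with probability at least $1/2$, all edges are traversed within*
$$O\!\left(\frac{|F|+\log|X|}{\theta}\right)\ \text{steps}.$$

When $F$ is one state, $1/\theta$ is its largest commute time to an edge, and we recover Matthews' bound. When $F$ is the whole vertex set of an undirected graph, we recover the bound $O(|V||E|)$.

**Theorem 2.** *For every RM and every stationary policy,*
$$\max\Big\{L_{\rm cf},\ \frac1{2\rho\,d_{\max}}\Big\}\ \le\ L\ \le\ O\!\left(\frac{k+\log D}{\rho\,p_{\min}}\,L_{\rm cf}^{3/2}\right).$$
*Under A, the upper bound holds with $L_{\rm cf}$ in place of $L_{\rm cf}^{3/2}$.*

The next result shows how far these bounds can be attained.

**Theorem 3.** *All games in this statement are deterministic.*

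1. *Let $k\ge2$ and $D_0\ge4$. Over instances with $k$ RM states and $D\le D_0$ that satisfy A and B, the supremum of $L/L_{\rm cf}$ is $\Theta(k^2+k\log D_0)$.*
2. *For every $k\ge2$, some instance satisfying A and B has $L/L_{\rm cf}=O(1)$.*
3. *For every $m\ge2$, some instance satisfying B has $k=2$, $D=6m$, $\rho=\Omega(1)$, $L_{\rm cf}=O(m^2\log m)$ and $L\ge m^3/4$. Hence the exponent $3/2$ cannot be lowered.*
4. *Fix a strongly connected RM that has an idle event and an event that is not a permutation. For every $n\ge2$, some instance with this RM satisfies A and has $D=O(n)$, $L_{\rm cf}=O(n\log n)$ and $L\ge2^n$. Here the constants depend on the RM.*

We now turn from coverage to estimation error.

**Theorem 4.** *Under A, B and C, the scaled error $t^{\omega/2}(Q_t-Q^\circ)$ converges in law to a centred Gaussian for both algorithms. Let $q$ and $q_{\rm cf}$ be the $(1-\beta)$-quantiles of the maximum norms of these limits, whose covariances are given in (4). Then*
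$$\lim_{\epsilon\to0}\frac{T(\epsilon)}{T_{\rm cf}(\epsilon)}=\Big(\frac q{q_{\rm cf}}\Big)^{2/\omega}\ \ge\ k^{1-1/\omega}.$$
*The limit equals $k$ when $\Gamma$ is diagonal. For every $k\ge2$, its infimum over instances is $k^{1-1/\omega}$ and its supremum is infinite. Both are approached as $\gamma\to1$ in a two-state environment.*

**Significance of Results.** The factor $k$ is correct for visit frequencies under A and B. It is also correct for asymptotic sample complexity when the $k$ targets are uncorrelated. For covering times it is neither an upper nor a lower bound. For $\omega$ near $1/2$, CROM can need almost $k$ times as many samples as the baseline.

The slowdown arises because the same schedule makes CROM contract faster while also giving it correlated noise. Multiplying its rates by $k^{\omega-1}$ equalises the two contraction speeds. In the proof of Theorem 4, this multiplies CROM's covariance by $k^{\omega-1}$, so the infimum of the ratio becomes exactly $1$.

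## 7 Concluding Remarks

Under RM-independent exploration of a deterministic game, replay shortens the covering time of a fixed permutation machine by at most a factor $O(\log D)$. For every other strongly connected machine with an idle event, the saving can be exponential in $D$. With sampling noise, the benefit depends on how the counterfactual targets are correlated.

Our results do not cover behaviour that adapts during learning, or function approximation. Theorem 4 is asymptotic in $\epsilon$. We prove sharpness in the senses listed in Theorem 3, and not jointly in all parameters of Theorem 2.

## A Appendix Preamble

Appendix B proves Theorem 1. Appendix C proves Proposition 1 and Theorem 2. Appendices D and E prove Theorems 3 and 4.

## B Proof of Theorem 1

**Proof Sketch:** Excursions cross every cut of $F$ at rate $\Omega(\theta)$. This gives a short tour of $F$ in the commute metric. Chaining along the tour shows that every state of $F$ soon starts its share of excursions, and those excursions cover the edges.

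By (F1), every edge and every state has stationary frequency at least $\theta$. Excursions that visit a given $z\notin F$ have measure at least $\theta$, and $\mathbf n[\text{length}]=1$. The expected time to reach $F$ from any state is therefore at most $1/\theta$.

For distinct $v,w\in F$, define the conductance $c(v,w)=\tfrac12(\mathbf n(v\to w)+\mathbf n(w\to v))$.

**Lemma 1.** *Every non-empty $B\subsetneq F$ has $c(B,F\setminus B)\ge\theta/8$.*

*Proof.* Say that an excursion $(Z_0,\dots,Z_\tau)$ *switches* if exactly one of its endpoints is in $B$. We must show that $\mathbf n(\text{switch})\ge\theta/4$.

Let $h(z)$ be the probability that the walk from $z$ first meets $F$ in $B$, so that $h=1_B$ on $F$. From time 1 onwards, $h(Z_{t\wedge\tau})$ is a martingale. Its increments are orthogonal to one another and to $h(Z_1)-h(Z_0)$. By (F1),
$$\mathbf n(\text{switch})=\mathbf n\big[(h(Z_\tau)-h(Z_0))^2\big]=\sum_{x:\,z\to z'}\mu(x)\,(h(z')-h(z))^2.\tag{2}$$

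Suppose some $z$ has $h(z)\in[1/4,3/4]$. Excursions that visit $z$ have measure at least $\theta$. Given the path up to the first such visit, they switch with probability at least $1/4$.

Otherwise, irreducibility gives an edge from $\{h>3/4\}$ to $\{h<1/4\}$. That edge contributes at least $\theta/4$ to (2). ∎

**Lemma 2.** *The states of $F$ can be ordered $z_1,z_2,\dots$ so that $\sum_i\kappa(z_i,z_{i+1})<H:=32|F|/\theta$.*

*Proof.* Let $K$ be the chain watched on $F$. For distinct $y,z\in F$, let $h(v)$ be the probability of reaching $y$ before $z$ from $v$. Since $h$ is $K$-harmonic off $\{y,z\}$, (F1) and (F2) give
$$\frac1{\kappa(y,z)}=\sum_{v\in F}\mu(v)h(v)\,(h-Kh)(v)=\sum_{\{v,w\}}c(v,w)(h(v)-h(w))^2 .$$
By (F3), $\kappa\le R$, and hence $\sum c\kappa\le|F|-1$.

Let $m(r)$ be the number of components of the graph on $F$ that joins pairs with $\kappa\le r$. If $m(r)\ge2$, applying Lemma 1 to each component gives $\sum_{\kappa>r}c\ge m(r)\theta/16$. A minimum spanning tree for $\kappa$ therefore has weight
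$$\int_0^\infty(m(r)-1)\,dr\ \le\ \frac{16}\theta\sum c\kappa\ <\ \frac{16|F|}\theta .$$
List its vertices in depth-first order and use the triangle inequality. ∎

**Lemma 3.** *There is a constant $C_0\ge1$ with the following property. If $t\ge C_0|F|/\theta$, then from any initial state, with probability at least $5/8$, every $z\in F$ starts at least $t\mu(z)$ excursions that finish by time $12t$.*

*Proof.* A *loop* at $z$ is the path between two successive visits to $z$. Run the walk until it has completed $\lceil2t\mu(z_1)\rceil$ loops at $z_1$. For large $C_0$, this takes expected time at most
$$1/\theta+H+2t+1/\theta\le3t.$$
It exceeds $12t$ with probability at most $1/4$.

Place the states of $F$ in $[0,H)$ at the partial sums from Lemma 2. The *level* of $z$ is the least $i$ such that $z$ is the first point in its dyadic interval of length $H2^{-i}$. Only $z_1$ has level 0, and at most $2^i$ states have level $i$.

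If $z$ has level $i\ge1$, its *parent* $y$ is the first point in its dyadic interval of length $H2^{1-i}$. The parent has a smaller level, and $\kappa:=\kappa(y,z)\le H2^{1-i}$.

Set $\Delta_i=\frac t4(\frac45)^i$, $t_0=2t$ and $t_i=t_{i-1}-\Delta_i$. Every $t_i$ is at least $t$. Call $z$ *bad* if the first $n=\lceil t_{i-1}\mu(y)\rceil$ loops at $y$ contain fewer than $t_i\mu(z)+1$ visits to $z$.

Let $W$ be the number of visits to $z$ in one loop at $y$, divided by $\mu(z)$. By (F2), the loop reaches $z$ with probability $1/(\mu(y)\kappa)$. It then makes a geometric number of visits with mean $\mu(z)\kappa$. Thus
$$EW=1/\mu(y),\qquad EW^2\le2\kappa/\mu(y).$$
Moreover $t_{i-1}\le n/\mu(y)\le3t$, and $1/\mu(z)\le\kappa\le\Delta_i/2$ once $t\ge16H$. So if $z$ is bad, a sum of $n$ independent copies of $W$ lies at least $\Delta_i/2$ below its mean.

For non-negative $W$, the inequality $e^{-x}\le1-x+x^2/2$ and Chernoff's method bound the probability of a shortfall $\Delta$ by $\exp(-\Delta^2/(2nEW^2))$. Consequently,
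$$P(z\text{ is bad})\le\exp\Big(-\frac{\Delta_i^2}{48t\kappa}\Big)\le\exp\Big(-\frac{t}{1536H}\Big(\frac{32}{25}\Big)^i\Big).$$
Multiplying by $2^i$ and summing over $i\ge1$ gives at most $1/8$ for large $C_0$.

If no state is bad, induction on the level shows that each $z$ of level $i$ has completed at least $t_i\mu(z)$ loops when the run ends. Each such loop begins with an excursion from $z$. ∎

*Proof of Theorem 1.* Generate the walk from independent lists of excursions, one i.i.d. list for each $z\in F$. The first $\lceil t\mu(z)\rceil$ entries of all the lists miss a given edge $x$ with probability at most
$$\exp(-t\,\mathbf n(N_x\ge1))\le e^{-t\theta}.$$
Take $t=(C_0|F|+\ln(8|X|))/\theta$. These entries then miss some edge with probability at most $1/8$. By Lemma 3, they are all used by time $12t$ with probability at least $5/8$. ∎

## C Proofs of Proposition 1 and Theorem 2

**Proof Sketch:** We apply Theorem 1 to the at most $k$ product states above one environment state, and bound $\theta$ from below.

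*Proof of Proposition 1.* A pair $(s,u)$ can recur only if $u\in\delta(U,\mathrm{lab}(s))$. Under B each of these maps is therefore onto, and so is a permutation.

For a permutation machine under A, the product of the environment's stationary law and the uniform law on $U$ is invariant. The stationary law of a recurrent class is its normalised restriction. Given $(s,\mathbf a)$, the RM state is thus uniform on a subset of $U$. Under B that subset is $U$. ∎

*Proof of Theorem 2.* Clearly $L\ge L_{\rm cf}$. Starting from stationarity and using a union bound over time gives
$$\mu(s,u,\mathbf a)\ge\frac1{2L},\qquad d(s,\mathbf a)\ge\frac1{2L_{\rm cf}}.\tag{3}$$
The first inequality, at a triple attaining $\rho$, completes the lower bound.

Fix an environment state $o$ that occurs in the recurrent class, and let $F$ consist of the class's states $(o,u)$. The edges are the tuples $(s,u,\mathbf a,s')$, so $|F|\le k$ and $|X|\le kD^2$. From any state, any given pair occurs within expected time $2L_{\rm cf}$. The same bound holds for reaching $F$.

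*Under A.* Condition on an occurrence of $(s,\mathbf a)$. Let $g$ be its expected number of occurrences from then until the excursion ends, counting the present one. By A, $g$ does not depend on the RM state. By (F1) and the strong Markov property,
$$d(s,\mathbf a)=g\,\mathbf n(\text{contains }(s,\mathbf a)),\qquad \mu(s,u,\mathbf a)\le g\,\mathbf n(\text{contains }(s,u,\mathbf a)).$$
Successive excursions containing $(s,\mathbf a)$ end at most $4L_{\rm cf}$ steps apart in expectation. Their long-run rate is therefore at least $1/(4L_{\rm cf})$. After the first occurrence of a triple, any possible $s'$ follows with probability at least $p_{\min}$. Hence
$$\theta\ge\frac{\rho\,p_{\min}}{4L_{\rm cf}}.$$

*In general.* Let $\eta=\min_x\mu(x)$. By (3), $\eta\ge\rho\,p_{\min}/(2L_{\rm cf})$. An edge leaving a state of $F$ is used at most once per excursion, so it has $\mathbf n(N_x\ge1)\ge\eta$.

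Now fix $z\notin F$. Let $G(w)$ be the expected number of visits to $w$ before reaching $F$, starting from $z$, and put $f=G/\mu$. For $0\le\lambda<f(z)$, the set $B=\{f>\lambda\}$ contains $z$ and avoids $F$.

Up to its arrival in $F$, the walk leaves $B$ exactly once more than it enters. An edge $x$ out of $w$ is used $\mu(x)f(w)$ times in expectation. The stationary flows into and out of $B$ are equal, and are at least $\eta$. Therefore
$$1\ge\eta\,\big(\min_Bf-\lambda\big).$$

Let $r=\lceil\eta f(z)\rceil$. For each $i=0,\dots,r-1$, this inequality gives a state $w_i$ with $f(w_i)\in(i/\eta,(i+1)/\eta]$. These states are distinct, and $G(w_i)>i$. So
$$r(r-1)/2\le\sum_wG(w)\le2L_{\rm cf},$$
which gives $r\le1+2\sqrt{L_{\rm cf}}$.

Given that an excursion uses an edge $x$ out of $z$, it does so at most $1+\mu(x)f(z)$ times in expectation. By (F1),
$$\frac1{\mathbf n(N_x\ge1)}\le\frac1{\mu(x)}+f(z)\le\frac{1+r}\eta\le\frac{4\sqrt{L_{\rm cf}}}\eta .$$
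Hence $\theta\ge\rho\,p_{\min}/(8L_{\rm cf}^{3/2})$. Theorem 1 now gives both upper bounds. ∎

## D Proof of Theorem 3

**Proof Sketch:** Parts 1–3 use a *counter*, which has $U=\mathbb Z_k$ and events that add $-1$, $0$ or $1$. Part 4 makes one RM state depend on a long run of idle events. Agents not mentioned have a single action.

By Kolmogorov's inequality, a simple random walk needs at least $(n-1)^2/8$ steps to visit all of $\mathbb Z_n$ with probability $1/2$.

**Part 1.** The upper bound follows from Proposition 1 and Theorem 2. For the lower bound we give one instance for each term.

Take two states labelled $+1$ and $-1$, and let a uniform action choose the next state. Then $D=4$ and $L_{\rm cf}=O(1)$. The counter performs a simple random walk, so B holds and $L\ge(k-1)^2/8$.

Next, take a ring of $m=\lfloor D_0/2\rfloor$ states, all labelled $+1$. The policy advances with probability $\varepsilon$ and otherwise stays. Assumption B holds. One lap takes expected time $m/\varepsilon$, and it contains every pair except with probability $m\varepsilon$. Hence $L_{\rm cf}\le4m/\varepsilon$ for small $\varepsilon$.

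Put $r=\lfloor\frac k2\log_2m\rfloor$, so that $(1-1/k)^r\ge1/m$. As $\varepsilon\to0$, the counter values at the first $rm$ advances converge in law to independent uniform variables. The limiting probability that every ring state has an advance with $u=0$ among these is at most $(1-1/m)^m\le1/e$.

The probability of more than $rm$ advances within $rm/(20\varepsilon)$ steps is at most $1/20$. Since $1/e+1/20<1/2$, we obtain $L/L_{\rm cf}\ge r/80$ for small $\varepsilon$.

**Part 2.** Let $S=\mathbb Z_n\times\{0,1\}$, with $(i,e)$ labelled $e$. One agent chooses a direction $g=\pm1$ and another chooses $e'\in\{0,1\}$, both uniformly. The next state is $(i+g,e')$. Assumptions A and B hold, and $L_{\rm cf}\ge(n-1)^2/8$.

Apply Lemma 3 to the position walk, with $F=\mathbb Z_n$, $\theta=1/(2n)$ and $t=2C_0n^2$. With probability at least $5/8$, every position is left at least $n$ times within $24C_0n^2$ steps. With probability $1-o(1)$ as $n\to\infty$, the first $n$ departures from each position include at least $n/3$ in each direction.

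Condition on a position walk with both properties. The labels remain independent and uniform. For a given triple, select $\Omega(n/k)$ departures from its position in its direction, spaced more than $k+1$ steps from each other and from the start.

At each selected departure, the last $k$ labels and the next label produce the triple with conditional probability at least $2^{-k-1}$. Indeed, $k-1$ free labels can set the counter to any value. A union bound over the $8nk$ triples shows that all occur with probability $1-o(1)$. Thus $L\le24C_0n^2$ once $n$ is large in terms of $k$.

**Part 3.** Let $k=2$ and $S=\mathbb Z_{2m}$. State 0 is labelled $+1$ and all other states are idle. Use the following policy.

| Situation | left | right | stay |
|---|---|---|---|
| $s=0$ | $m^{-2}$ | $m^{-2}$ | $1-2m^{-2}$ |
| $s\ne0,\ u=0$ | $1/4$ | $1/2$ | $1/4$ |
| $s\ne0,\ u=1$ | $1/3$ | $1/3$ | $1/3$ |

Assumption B holds. The RM state alternates at successive visits to 0, so $\mu(0,0)=\mu(0,1)$. It is constant during each trip away from 0.

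A trip with $u=1$ visits each $s\ne0$ exactly $3/2$ times in expectation. A trip with $u=0$ reaches $s$ with probability at least $1/4$, by gambler's ruin, and visits it at most 4 times in expectation. Therefore $\rho=\Omega(1)$.

From any state, the next complete trip ends within expected time $O(m^2)$. It has $u=0$ with probability at least $1/3$. Each pair thus has expected hitting time $O(m^2)$, and a union bound gives $L_{\rm cf}=O(m^2\log m)$.

Trips start with probability at most $2/m^2$ per step, and a trip with $u=1$ reaches state $m$ with probability $1/m$. Starting from 0, the state $(m,1)$ is reached within $t$ steps with probability at most $2t/m^3$. Hence $L\ge m^3/4$.

**Part 4.** Let $\iota$ be idle. Choose an event $e$ that is not a permutation, and an RM state $v\notin\delta(U,e)$.

Arrange $k$ *free* layers followed by $n$ *corridor* layers in a ring. An environment state consists of a layer and a label. Every step advances one layer, and the action is a uniformly chosen event. In a free layer, the action becomes the label. In a corridor layer, the label is $\iota$ if the action is $\iota$, and is $e$ otherwise.

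There are $O(n)$ pairs, each occurring with constant probability per lap. So $L_{\rm cf}=O(n\log n)$.

The free layers can steer any RM state to $v$ and finish with the label $\iota$. Hence there is a unique recurrent class, and it contains a state at the end of the corridor with RM state $v$. A pass through the corridor ends in $v$ only if all $n$ actions are $\iota$, which has probability at most $2^{-n}$. Starting in a free layer gives $L\ge n2^{n-1}\ge2^n$. ∎

## E Proof of Theorem 4

**Proof Sketch:** Near $Q^\circ$, both updates are linear and their drift matrices are proportional. CROM receives the noise covariance $\Gamma$, whereas the baseline receives only its diagonal. We prove a central limit theorem and compare the two covariances.

**Linearisation.** Let $J_t$ be the diagonal indicator matrix of the entries updated at time $t$, and let $\Lambda$ be its stationary mean. Let $\Lambda_0$ be diagonal with entries $d(s,\mathbf a)$. By Proposition 1, $\Lambda=\Lambda_0$ for CROM and $\Lambda=\Lambda_0/k$ for the baseline.

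Asynchronous stochastic approximation of a maximum-norm contraction converges almost surely if its noise is bounded and conditionally centred, and each entry's adapted rates have infinite sum and bounded sum of squares (Tsitsiklis, 1994). Our iterates are bounded, so $Q_t\to Q^\circ$.

By C, the maximisers in (1) eventually agree with those of $Q^\circ$. Let $P_t$ select the corresponding successor entries, and let $P$ be the stochastic matrix of their conditional laws. Let $\xi_t$ be the vector of targets at $Q^\circ$ minus $Q^\circ$, on the updated entries.

For a function of a finite irreducible chain, Poisson's equation writes each centred partial sum as a martingale with bounded increments plus a bounded term. Azuma's inequality and Borel–Cantelli then give two almost sure estimates:

- Sums up to time $t$ differ from their stationary means by $O(\sqrt t\log t)$.
- Averages over $[t,t+b)$, with $b=\lceil t^{\omega/4}\rceil$, differ from their stationary means by $O(t^{-\omega/8}\log t)$.

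In this appendix, constants may depend on the instance and the sample path.

Apply the first estimate to the update counts. The error $e_t=Q_t-Q^\circ$ eventually satisfies
$$e_{t+1}=e_t+t^{-\omega}\big(\zeta_t-A_te_t+O(t^{-1/2}\log t)\big),$$
where $\zeta_t=\Lambda^{-\omega}J_t\xi_t$ and $A_t=\Lambda^{-\omega}J_t(I-\gamma P_t)$. Both are functions of two consecutive triples, and $\zeta_t$ is a martingale difference.

The stationary mean of $A_t$ is $A=\Lambda^{1-\omega}(I-\gamma P)$. For some $c>0$, it satisfies $\|I-hA\|_\infty\le1-ch$ for all $0\le h\le1$. The stationary covariance $N$ of $\zeta_t$ is $\Lambda^{1-2\omega}\Gamma$ for CROM and $\Lambda^{1-2\omega}\operatorname{diag}\Gamma$ for the baseline.

**The Gaussian limit.** Define $y_1=0$ and $y_{t+1}=y_t+t^{-\omega}(\zeta_t-Ay_t)$. Then
$$y_{t+1}=\sum_{i\le t}i^{-\omega}\Phi_{i,t}\zeta_i,\qquad \Phi_{i,t}=\prod_{i<l\le t}(I-l^{-\omega}A).$$
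For $i=t-xt^\omega$, we have $\|\Phi_{i,t}\|_\infty\le e^{-cx}$, and $\Phi_{i,t}\to e^{-Ax}$ uniformly for bounded $x$. By the estimate on block averages, the summed conditional covariances of $t^{\omega/2}y_{t+1}$ converge to
$$\int_0^\infty e^{-Ax}Ne^{-A^\top x}\,dx.$$
The individual summands tend uniformly to zero, so the martingale central limit theorem applies. Azuma's inequality also gives $y_t=O(t^{-\omega/2}\log t)$ almost surely.

Put $z_t=e_t-y_t$ and $h=bt^{-\omega}$, which is of order $t^{-3\omega/4}$. Within a block of length $b$, both $y$ and $z$ move by $O(h)$. Summing the recursions over the block gives
$$z_{t+b}=(I-hA)z_t+h\,O\Big((\|z_t\|+\|y_t\|)\,t^{-\omega/8}\log t+h+t^{-1/2}\log t\Big).$$
Hence, for some $\nu>\omega/2$ and all large $t$,
$$\|z_{t+b}\|_\infty\le(1-ch/2)\|z_t\|_\infty+h\,O(t^{-\nu}).$$
The relative change of $t^{-\nu}$ over a block is $O(b/t)=o(h)$. Induction therefore gives $z_t=O(t^{-\nu})$ at block endpoints, and so $z_t=o(t^{-\omega/2})$ throughout.

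Thus $t^{\omega/2}e_t$ has the same limit as $t^{\omega/2}y_t$. Set $A_0=\Lambda_0^{1-\omega}(I-\gamma P)$. Substituting the two values of $\Lambda$ gives the covariances
$$\Sigma_{\rm cf}=\mathcal M(\Gamma),\qquad\Sigma=k^\omega\mathcal M(\operatorname{diag}\Gamma),\qquad\mathcal M(B)=\int_0^\infty e^{-A_0x}\Lambda_0^{1-2\omega}B\,e^{-A_0^\top x}\,dx.\tag{4}$$

**Comparison.** Both Gaussians are non-zero by C. Their maximum norms have continuous, strictly increasing distribution functions on $(0,\infty)$. Consequently,
$$T(\epsilon)\sim(q/\epsilon)^{2/\omega},\qquad T_{\rm cf}(\epsilon)\sim(q_{\rm cf}/\epsilon)^{2/\omega}.$$

The blocks of $\Gamma$ have size $k$, so Cauchy–Schwarz gives $\Gamma\preceq k\operatorname{diag}\Gamma$. Since $\Lambda_0$ is scalar on each block, (4) yields $\Sigma_{\rm cf}\preceq k^{1-\omega}\Sigma$.

Enlarging the covariance of a centred Gaussian cannot increase the probability of a symmetric convex set (Anderson, 1955). Therefore $q_{\rm cf}^2\le k^{1-\omega}q^2$, which is the claimed lower bound. If $\Gamma$ is diagonal, then $\Sigma=k^\omega\Sigma_{\rm cf}$ and the ratio is $k$.

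**The two extremes.** Use the counter with one joint action and two environment states, labelled 0 and 1. Draw each next state uniformly. Assumptions A and B hold, and $P$ is irreducible and doubly stochastic.

The matrix $A_0=2^{\omega-1}(I-\gamma P)$ preserves the constant vectors and their orthogonal complement. On the complement it is stable uniformly as $\gamma\to1$. So when $\Gamma$ stays bounded, the non-constant parts of both limiting Gaussians have bounded covariance.

Under covariance $\mathcal M(B)$, the average of the $2k$ coordinates has variance
$$\frac{2^{\omega-1}}{(2k)^2}\cdot\frac{\mathbf 1^\top B\,\mathbf 1}{1-\gamma}.\tag{5}$$

First take $\sigma(u,u')=1[u\ne u']$. Then $Q^\circ$ is constant, and every entry of every block of $\Gamma$ is $1/4$. Thus
$$\mathbf 1^\top\Gamma\mathbf 1=k\,\mathbf 1^\top(\operatorname{diag}\Gamma)\mathbf 1.$$
By (5), the constant parts dominate both maximum norms as $\gamma\to1$. Hence $(q/q_{\rm cf})^2\to k^{\omega-1}$, and the ratio tends to $k^{1-1/\omega}$.

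Now take $\sigma(u,u')=1[u'=0]$. The target at $Q^\circ$ is $W(u')$, where
$$W(u)=1[u=0]+\tfrac\gamma2\big(W(u)+W(u+1)\big).$$
The noise in coordinate $u$ is $\pm\frac12(W(u+1)-W(u))$, with one sign shared by all $u$. It sums to zero, so $\Gamma\mathbf 1=0$.

As $\gamma\to1$, the centred part of $W$ converges to the non-zero solution of Poisson's equation for the lazy counter. Thus $\Gamma$ has a finite non-zero limit. By (5), $q_{\rm cf}$ stays bounded while $q\to\infty$, so the ratio is unbounded. ∎
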